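# THE COMPLEXITY OF THE TRUST REGION AFFINE SCALING ALGORITHM FOR NONCONVEX QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *We consider the algorithm that minimizes a quadratic cost exactly over successive Dikin ellipsoids of radius $\delta$, for a problem in standard form with $n$ variables and finite optimal value. No convexity or nondegeneracy is assumed. We prove that at most $O(2^n n^{3/2}\delta^{-1}\log(1/\varepsilon))$ iterations lower the cost by a fraction $\varepsilon$ of the initial optimality gap. An approximate scaled second-order stationary point is therefore reached within this many iterations, whatever the data and the starting point. As $\varepsilon\to0$, some problems with one negative eigenvalue have at least of the order of $2^{n/2}\log(1/\varepsilon)$ such iterations.*

*On a polytope, similar bounds hold for approximate KKT points if a Frank–Wolfe step is added. Without that step they hold for averages of the iterates when $\delta\le 1/(270\sqrt n)$, with two condition numbers inside the logarithm. Finally, for bounded sequences the optimal asymptotic rate for the cost is $1-\delta/\sqrt m$, where $m$ is the largest number of active bounds at a limit point.*

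Keywords: Affine scaling, trust region, nonconvex quadratic programming, complexity, Łojasiewicz inequality.

## 1. INTRODUCTION

The affine scaling method of Dikin [5] replaces the feasible polyhedron by an inscribed ellipsoid centred at the current point, and moves to the best point of that ellipsoid. A quadratic function can be minimized efficiently over an ellipsoid even when it is indefinite. This led Ye and Tse [20] and Ye [18] to study the method for convex and nonconvex quadratic programs.

For convex problems, convergence without nondegeneracy was proved by Sun [15] for very small radii, and by Monteiro and Tsuchiya [12] for long steps. Bonnans and Bouhtou [4] treated nonconvex problems under uniqueness and nondegeneracy hypotheses, and allowed radii larger than one and a linesearch. They showed that, when the iterates converge, the cost converges with an asymptotic ratio at most $1-\delta^2/n$; a similar estimate is in [18]. Tseng [16] later obtained Q-linear convergence of the cost with no such hypotheses.

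The ratio in [4] involves none of the data of the problem. But the statement is asymptotic, and so gives no iteration bound. To our knowledge, the nonasymptotic bounds free of condition numbers for interior methods on nonconvex problems are all powers of $1/\varepsilon$. Proposition 2.1 of [4] gives $O(1/\varepsilon)$ for scaled stationarity. Ye's potential reduction method [19] finds an approximate KKT point in $\mathrm{poly}(n)\,\varepsilon^{-1}\log(1/\varepsilon)$ iterations; see [3], [8], [14] for more general costs.

A bound polynomial in both $n$ and $\log(1/\varepsilon)$ is unlikely for any method, since finding a KKT point is CLS-complete [6] and finding a local minimizer is NP-hard [1]. For linear programs, Megiddo and Shub [10] showed that continuous affine scaling trajectories can pass near exponentially many vertices, and Allamigeon *et al.* [2] designed a path-following method that needs $2^n\mathrm{poly}(n)$ iterations.

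Our purpose is to show that a linear rate depending only on the dimension governs the whole run. For a fixed radius, the worst-case number of iterations that gain a fraction $\varepsilon$ of the initial gap is $2^{\Theta(n)}\log(1/\varepsilon)$ as $\varepsilon\to0$. When the feasible set has fixed dimension, this number is polynomial in $n$ and $\log(1/\varepsilon)$.

The main tool is an inequality of Łojasiewicz type with a universal constant. For every interior point $x$ and every dual slack vector $s$ at $x$, of any signs,
$$\operatorname{dist}\big(f(x),\ \text{critical values}\big)\le 3n\sum_i|x_is_i| .$$
It resembles Yomdin's bound on the near-critical values of a polynomial on a Euclidean ball [21], although in the affine scaling metric the feasible set has infinite diameter. The proof uses a lemma of Mehrmann and Poloni [11] on Lagrangian subspaces.

Section 2 contains the inequality, the global bound and the optimal asymptotic rate. Section 3 extends these results to long steps and deals with the signs of the multipliers. Section 4 gives the lower bound. Throughout, subproblems are solved exactly and we count iterations. We make no claim about convergence of the iterates themselves.

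## 2. THE BASIC ALGORITHM AND ITS COMPLEXITY

Let $f(x):=c^Tx+\frac12x^TQx$, where $Q$ is any symmetric $n\times n$ matrix. The problem is
$$\min f(x);\quad Ax=b;\quad x\ge0. \tag{P}$$
The matrix $A$ has full row rank, and its kernel $\mathcal N(A)$ has dimension $d\ge1$. Let $F$ be the feasible set and $F^\circ:=\{x\in F;\ x>0\}$. We assume that $F^\circ\neq\emptyset$ and that $f$ is bounded below on $F$. We write
$$X:=\operatorname{diag}(x),\quad X_k:=\operatorname{diag}(x^k),\quad \|h\|_x:=\|X^{-1}h\|,\quad I(x):=\{i;\ x_i=0\}.$$
Logarithms are natural.

**Algorithm 1**

0) Take $x^0\in F^\circ$ and $\delta\in(0,1)$; set $k:=0$.

1) Let $x^{k+1}$ be a global solution of
$$\min f(x);\quad Ax=b;\quad \|x-x^k\|_{x^k}\le\delta. \tag{SP}$$
Stop if the multiplier $\nu_k$ of the last constraint (see Lemma 2.1) is zero.

2) Increase $k$ by one and return to 1).

We denote by $D_k:=f(x^k)-f(x^{k+1})$ the gain of iteration $k$. Consider the affine space of dimension $n$
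$$\Lambda:=\{(x,s)\in\mathbb R^{2n};\ Ax=b,\ s-\nabla f(x)\in\operatorname{range}A^T\}.$$
Since $f$ is quadratic, any two points of $\Lambda$ satisfy
$$f(x)-f(x')=\tfrac12(s+s')^T(x-x'). \tag{2.1}$$
Any two vectors $(\xi,\eta)$, $(\xi',\eta')$ of the direction space $\Lambda_0$ of $\Lambda$ satisfy
$$\xi^T\eta'=\xi^TQ\xi'=\eta^T\xi'. \tag{2.2}$$

For $I\subset\{1,\dots,n\}$, with complement $\bar I$, the problem
$$\min f(x);\quad Ax=b;\quad x_I=0 \tag{$P_I$}$$
has the optimality system $(x,s)\in\Lambda$, $x_I=0$, $s_{\bar I}=0$. We call $I$ *regular* if this system has exactly one solution $(x^I,s^I)$. We then call $f(x^I)$ a *critical value*, whether or not $x^I\ge0$.

The complement of a basis of $A$ is regular. If $I$ is regular, then $(A^T\lambda)_{\bar I}=0$ forces $\lambda=0$, so that $|I|\le d$. The number $N_0$ of distinct critical values thus satisfies
$$1\le N_0\le\sum_{j\le d}\binom nj\le\min\{2^n,(n+1)^d\}.$$

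Our main result is the following.

**THEOREM 2.1:** *Let $\{x^k\}$ be computed by Algorithm 1. Let $\Delta>0$ satisfy $\Delta\ge f(x^0)-\inf_Ff$, let $0<\varepsilon\le1/e$, and set*
$$C:=30\,n^{3/2}N_0/\delta .$$

(i) *At most $C\log(1/\varepsilon)$ indices $k$ satisfy $D_k\ge\varepsilon\Delta$.*

(ii) *For some $k\le C\log(1/\varepsilon)$ there is a vector $s$ with $(x^{k+1},s)\in\Lambda$ and*
$$\|X_ks\|\le\frac{2\varepsilon\Delta}{\delta},\qquad h^TQh\ge-\frac{2\varepsilon\Delta}{\delta^2}\|h\|_{x^k}^2\quad\text{for all }h\in\mathcal N(A).$$

We need the classical optimality conditions of (SP), which we quote from [4, Lemma 2.1]. Put $u^k:=X_k^{-1}(x^k-x^{k+1})$.

**LEMMA 2.1:** *There is $\nu_k\ge0$, with $\|u^k\|=\delta$ if $\nu_k>0$, such that*
$$(x^{k+1},s^{k+1})\in\Lambda,\quad\text{where } s^{k+1}:=\nu_kX_k^{-1}u^k, \tag{2.3}$$
$$h^TQh\ge-\nu_k\|h\|_{x^k}^2\quad\text{for all }h\in\mathcal N(A). \tag{2.4}$$

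In particular, if the algorithm stops, it does so at a global solution. Taking $h=x^k-x^{k+1}$, we also get
$$D_k=h^Ts^{k+1}+\tfrac12h^TQh\ge\tfrac12\nu_k\delta^2. \tag{2.5}$$

Say that a finite set $V\subset\mathbb R$ and a number $K\ge1$ form an *admissible pair* if
$$\operatorname{dist}(f(x),V)\le K\sum_{i=1}^n|x_is_i|\quad\text{for all }(x,s)\in\Lambda\text{ with }x>0. \tag{2.6}$$
The theorem rests on the first part of the next result. The second part will serve in Section 3.

**PROPOSITION 2.1:** (i) *The set of critical values and $K=3n$ form an admissible pair.*

(ii) *There is an admissible pair with $|V|\le\binom{2n}{n}$ and $K=3/2$.*

*Proof:* Fix $(x,s)\in\Lambda$ with $x>0$, and let $W:=\sum_i|x_is_i|$.

(i) Take $\omega>W/n$ and rescale $\Lambda_0$ to
$$\Lambda_1:=\{(X^{-1}\xi,\ X\eta/\omega);\ (\xi,\eta)\in\Lambda_0\}.$$
The relation $\xi^T\eta'=\eta^T\xi'$ still holds on $\Lambda_1$. For each $I$, the *selected* coordinate of index $i$ of a vector $(\xi,\eta)$ is $\xi_i$ if $i\in I$, and $\eta_i$ otherwise. Let $Z_I$ be the matrix, in a fixed basis of $\Lambda_1$, of the map that returns the $n$ selected coordinates. It is invertible exactly when $I$ is regular.

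Following [11], choose $I$ maximizing $|\det Z_I|$. This set is regular, so on $\Lambda_1$ the unselected coordinates are obtained from the selected ones by an $n\times n$ matrix $G$. Apply the symmetry relation to the two vectors whose selected coordinates are the $i$th and $j$th unit vectors. It gives $|G_{ij}|=|G_{ji}|$.

Changing the selection at the indices of a set $S$ multiplies $|\det Z_I|$ by $|\det G_{SS}|$. By maximality,
$$|G_{ii}|\le1,\qquad |G_{ii}G_{jj}-G_{ij}G_{ji}|\le1 .$$
Hence all entries of $G$ are at most $\sqrt2$ in absolute value.

Now consider the vector of $\Lambda_1$ given by $\xi:=X^{-1}(x-x^I)$ and $\eta:=X(s-s^I)/\omega$. Its selected coordinates are $1$ for $i\in I$ and $x_is_i/\omega$ for $i\notin I$. Their absolute values sum to at most $2n$, so each unselected coordinate is at most $2\sqrt2\,n$ in absolute value. By (2.1),
$$f(x)-f(x^I)=\sum_{i\in I}\Big(x_is_i-\frac\omega2\eta_i\Big)+\frac12\sum_{i\notin I}x_is_i\xi_i .$$
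Therefore
$$|f(x)-f(x^I)|\le\sqrt2\,nW+\sqrt2\,n^2\omega\le3n^2\omega .$$
Letting $\omega$ decrease to $W/n$ proves (i).

(ii) Call a point of $\Lambda$ *basic* if it is the only point of $\Lambda$ at which some set of $n$ coordinates vanishes. There are at most $\binom{2n}n$ basic points $(x',s')$. Let $V$ consist of the numbers $f(x')-\frac12x'^Ts'$ at these points.

Let $z:=(x,s)$. Let $\Pi$ be the set of $z'\in\Lambda$ such that each $z'_j$ is a nonnegative multiple of $z_j$. This polyhedron contains $z$ and no line, and its vertices are basic. So $z$ is a convex combination $\sum_a\pi_az^a$ of vertices $z^a=(x^a,s^a)$, plus a recession direction. In each coordinate all these terms have the same sign, whence $\sum_a\pi_a|z^a_j|\le|z_j|$.

Let $v_a\in V$ be the number attached to $z^a$. By (2.1),
$$f(x)-v_a=\tfrac12\big(x^Ts+x^Ts^a-s^Tx^a\big).$$
Thus $\sum_a\pi_a|f(x)-v_a|\le\frac32W$, and (ii) follows. □

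**LEMMA 2.2:** *Let $v\in\mathbb R$, $\Gamma\ge2$ and $0<\gamma\le\Delta/e$. Consider nonoverlapping subintervals $J$ of an interval of length $\Delta$, such that $|J|\ge\gamma$ and $|t-v|\le\Gamma|J|$ for all $t\in J$. There are at most $2\Gamma\log(\Delta/\gamma)$ of them.*

*Proof:* The function $1/\max\{|t-v|,\Gamma\gamma\}$ has integral at least $1/\Gamma$ over each $J$. Its integral over an interval of length $\Delta$ is largest when that interval is centred at $v$. It is then at most
$$2+2\max\Big\{0,\log\frac{\Delta}{2\Gamma\gamma}\Big\}\le2\log\frac\Delta\gamma .\qquad\square$$

*Proof of Theorem 2.1:* Let $(V,K)$ be any admissible pair, and set $\Gamma:=5K\sqrt n/\delta$. By (2.3) and (2.5),
$$\sum_i|x_i^{k+1}s_i^{k+1}|=\nu_k\sum_i|u_i^k|(1-u_i^k)\le\nu_k(\delta\sqrt n+\delta^2)\le\frac{4\sqrt n}{\delta}D_k. \tag{2.7}$$
Let $v_k$ be a point of $V$ nearest to $f(x^{k+1})$. From (2.6) and (2.7),
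$$|t-v_k|\le\Gamma D_k\quad\text{for all }t\in J_k:=[f(x^{k+1}),f(x^k)]. \tag{2.8}$$
The intervals $J_k$ do not overlap. Applying Lemma 2.2 to each $v\in V$, we get
$$\operatorname{card}\{k;\ D_k\ge\gamma\}\le2\Gamma\,|V|\log(\Delta/\gamma)\qquad(0<\gamma\le\Delta/e). \tag{2.9}$$
With the pair of Proposition 2.1 (i), this is point (i).

Consequently some $k\le C\log(1/\varepsilon)$ has $\nu_k=0$ or $D_k<\varepsilon\Delta$. In both cases $\nu_k\le2\varepsilon\Delta/\delta^2$, and (ii) follows from (2.3) and (2.4). □

*Remark 2.1:* The theorem counts the iterations that make progress. It cannot bound the index of the last of them independently of $x^0$, since a run started close enough to a nonoptimal vertex stays near it arbitrarily long.

We turn to the asymptotic rate. The next result replaces $\delta^2/m$ in [4, Theorem 2.2 (i)] by its square root, and does not require the iterates to converge.

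**THEOREM 2.2:** *Let $\{x^k\}$ be an infinite bounded sequence computed by Algorithm 1. Let $f_\infty:=\lim f(x^k)$, and let $m$ be the maximum of $|I(\bar x)|$ over the limit points $\bar x$. Then $m\ge1$ and*
$$\limsup_{k\to\infty}\frac{f(x^{k+1})-f_\infty}{f(x^k)-f_\infty}\le1-\frac{\delta}{\sqrt m}.$$
*For all $m\geq 1$ and $\delta\in(0,1)$, equality holds for some problem and starting point.*

*Proof:* Put $g_k:=f(x^k)-f_\infty$, which is positive by (2.5). Let $E_k$ be the feasible set of (SP). Then $f>f_\infty$ on $E_k$.

Take a subsequence along which the upper limit is attained, $x^k\to\bar x$, and each ratio $x_i^k/g_k$ either is bounded or tends to infinity. Let $S$ be the set of indices with a bounded ratio; then $S\subset I(\bar x)$.

With $p^k:=x^k-\bar x$ we have $\|p^k\|^2_{x^k}\to|I(\bar x)|$. Since $f(\bar x)=f_\infty$, the point $\bar x$ is not in $E_k$. So $\|p^k\|_{x^k}>\delta$, and $m\ge1$. Write
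$$g_k=\alpha_k+\beta_k,\qquad\alpha_k:=\nabla f(\bar x)^Tp^k,\qquad\beta_k:=\tfrac12(p^k)^TQp^k .$$
After a further extraction, one of the following cases holds for all $k$ in the subsequence.

*Case $\beta_k\ge0$.* Let $\rho:=1-\delta/\|p^k\|_{x^k}\in(0,1)$. Then $\bar x+\rho p^k\in E_k$, so that $g_{k+1}\le\rho\alpha_k+\rho^2\beta_k\le\rho g_k$. This gives the bound.

*Case $\beta_k<0$.* Here $\alpha_k>g_k$. We claim that $\nabla f(\bar x)^Th=0$ for all $h\in\mathcal N(A)$ with $h_S=0$. If not, scale $h$ so that $\nabla f(\bar x)^Th=-2$. By the definition of $S$, $\|g_kh\|_{x^k}\to0$, so $x^k+g_kh\in E_k$ for large $k$. But the cost at this point is $f_\infty-g_k+o(g_k)$, which is impossible.

Let $h^k$ be the vector of least norm in $\mathcal N(A)$ with $h^k_S=p^k_S$. It is a fixed linear function of $p_S^k=x^k_S$, so $h^k=O(g_k)$. It follows that $\|h^k\|_{x^k}^2\to|S|\le m$. By the claim, $\nabla f(\bar x)^Th^k=\alpha_k$.

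Set $\tau_k:=\delta/\max\{\|h^k\|_{x^k},\sqrt m\}$, which tends to $\delta/\sqrt m$. As $x^k-\tau_kh^k\in E_k$, we obtain
$$g_{k+1}\le g_k-\tau_k\alpha_k+o(g_k)\le(1-\tau_k+o(1))\,g_k .$$

For equality, minimize $x_1+\dots+x_m$ subject to $x_1+\dots+x_{m+1}=1$, $x\ge0$, starting with $x_1=\dots=x_m$. By symmetry, each step multiplies these $m$ variables by a common factor $1-u$, where $mu^2+(mux_1/x_{m+1})^2=\delta^2$. Hence $x_1\to0$ and $u\to\delta/\sqrt m$. □

## 3. THE EXTENDED ALGORITHM AND THE SIGNS OF THE MULTIPLIERS

The second algorithm of [4] uses variable radii, possibly larger than one, and a linesearch. It is a special case of the following scheme.

**Algorithm 2**

0) Take $x^0\in F^\circ$ and $\delta\in(0,1)$; set $k:=0$.

1) Solve (SP) with any radius $\delta_k\ge\delta$ for which the solution $\hat x^{k+1}$ is positive. If $\nu_k=0$, set $x^{k+1}:=\hat x^{k+1}$ and stop.

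2) Take any $x^{k+1}\in F^\circ$ with $f(x^{k+1})\le f(\hat x^{k+1})$.

3) Increase $k$ by one and return to 1).

Theorem 2.1 (ii) says nothing about the sign of $s$. To discuss it, suppose that $F$ is bounded and that $R:=\max_Ff-\min_Ff>0$. Set
$$\operatorname{gap}(x):=\max_{y\in F}\nabla f(x)^T(x-y),$$
which vanishes exactly at the KKT points. For $0<\varepsilon\le1$, call $x\in F^\circ$ an *$\varepsilon$-KKT point* if
$$\operatorname{gap}(x)\le\varepsilon R,\qquad h^TQh\ge-\varepsilon R\,\|h\|_x^2\quad\text{for all }h\in\mathcal N(A).$$
Interpolating $f$ at $x$, $y$ and their midpoint gives
$$|\nabla f(x)^T(y-x)|\le4R,\qquad\tfrac12|(y-x)^TQ(y-x)|\le4R\qquad(x,y\in F). \tag{3.1}$$

A *Frank–Wolfe step* [7] from $x$ consists here in finding a point $y$ that attains $\operatorname{gap}(x)$, and minimizing $f$ on the segment from $x$ to $(x+y)/2$.

**THEOREM 3.1:** (i) *Theorem 2.1 (with $\hat x^{k+1}$ in point (ii)) and the inequality of Theorem 2.2 hold for Algorithm 2, whether or not $F$ is bounded.*

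(ii) *If $F$ is bounded and step 2) is a Frank–Wolfe step from $\hat x^{k+1}$, then $\hat x^{k+1}$ is an $\varepsilon$-KKT point for some*
$$k\le\frac{60\,n^{3/2}N_0}{\delta}\log\frac4{\varepsilon\delta}.$$

*Proof:* (i) Lemma 2.1 applies to $\hat x^{k+1}$ and $\delta_k$, and gives $D_k\ge\frac12\nu_k\delta_k^2$. The sum in (2.7), taken at $\hat x^{k+1}$, is at most
$$\nu_k(\delta_k\sqrt n+\delta_k^2)\le2(\sqrt n/\delta_k+1)D_k\le4\sqrt nD_k/\delta .$$
Since $f(\hat x^{k+1})\in J_k$, (2.8) holds with $v_k$ nearest to $f(\hat x^{k+1})$. The rest of the proof is unchanged. The inequality of Theorem 2.2 used only the strict decrease of the cost and $f(x^{k+1})\le\min_{E_k}f$.

(ii) If the algorithm stops, its last point is an $\varepsilon$-KKT point. If it does not stop in the stated range, (i) with $\Delta=R$ gives an index $k$ in that range with $D_k<\varepsilon^2\delta^2R/16$.

If $\operatorname{gap}(\hat x^{k+1})$ exceeded $\varepsilon R$, a step of length $\varepsilon/8$ towards $y$ would gain at least $\varepsilon^2R/16$, by (3.1). Hence $\operatorname{gap}(\hat x^{k+1})\le\varepsilon R$. Moreover,
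$$\|h\|_{x^k}\le(1+\delta_k)\|h\|_{\hat x^{k+1}},\qquad \nu_k(1+\delta_k)^2\le8D_k/\delta^2\le\varepsilon R .$$
We conclude with (2.4). □

For short radii the additional step can be dispensed with, at the price of averaging the iterates. Averages of the dual estimates were used in the convex case by Sun [15].

Two constants depending on $x^0$ appear. The first is
$$\kappa:=\max_{y\in F}\sum_iy_i/x_i^0 ,$$
which equals $n$ at the analytic centre. The second is the least $\chi\ge1$ such that $\|X_0s\|\le\chi\|X_0g\|$ whenever $s-g\in\operatorname{range}A^T$ and $AX^2s=0$ for some positive diagonal matrix $X$. It is finite because weighted least squares projections are bounded uniformly in the weights [13]. Neither constant involves $c$ or $Q$.

**THEOREM 3.2:** *Let $F$ be bounded, let $(V,K)$ be admissible with $|V|\le N$, and let $\delta\le1/(180K\sqrt n)$. Set*
$$B:=1000K^2nN^2/\delta,\qquad H:=8\log(32\chi\kappa B/\varepsilon),\qquad\theta:=1+2\delta^2 .$$

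(i) *Within $BH$ iterations, Algorithm 1 either stops at a global solution or produces consecutive points $x^{k+1}$, $p\le k\le q$, whose average with weights proportional to $\theta^{-k}/\nu_k$ is an $\varepsilon$-KKT point.*

(ii) *If $\delta\le1/(16000K^2nN^2)$, the same holds with $n$ in place of $\chi$.*

By Proposition 2.1 (ii), point (i) applies to every $\delta\le1/(270\sqrt n)$, with $B=O(16^n/\delta)$. By point (ii), a run from the analytic centre with a suitable radius $2^{-O(n)}$ needs $2^{O(n)}\log(2/\varepsilon)$ iterations, whatever the data.

*Proof:* We keep the notation $\Gamma$, $v_k$, $J_k$ of (2.8). By (2.6), (2.7) and the bound on $\delta$,
$$\sum_i|x_i^{k+1}s_i^{k+1}|\le\nu_k,\qquad|f(x^{k+1})-v_k|\le\nu_k. \tag{3.2}$$
Note also that $e^H\ge5N/\delta^2$.

For integer $j$ put $a_j:=R\exp(-(j+92K\sqrt n)H)$, and let $k_j$ be the first index with $\nu_k\le a_j$. Every $k<k_{4N}$ has $D_k\ge\delta^2a_{4N}/2$. So (2.9) shows that $k_{4N}$ exists and that
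$$k_{4N}\le2\Gamma N(4N+93K\sqrt n)H\le BH-1 .$$
We may assume that $\nu_k>0$ for all $k\le k_{4N}$, since otherwise the algorithm has stopped.

*a) A short window in which $\nu_k$ reaches a new scale.* Call $j$ *bad* if two consecutive elements of $V$ differ by a number in $(a_{j+2},a_{j-1}]$. There are at most $3(N-1)$ bad indices. Hence two indices $j<j'$ of $\{0,\dots,4N-1\}$, neither of them bad, satisfy $v_{k_j}=v_{k_{j'}}=:v$. Put $p:=k_j$ and $q:=k_{j+1}\le k_{j'}$.

By (3.2) and the monotonicity of the cost, $J_k\subset[v-a_j,v+a_j]$ for $p<k\le q$. With (2.5) and $\nu_p\le a_j$, this gives
$$\nu_k\le4a_j/\delta^2\qquad(p\le k\le q). \tag{3.3}$$
For these $k$, (3.2) yields $|v_k-v|\le5a_j/\delta^2\le a_{j-1}$. As $j$ is not bad, we have in fact
$$|v_k-v|\le Na_{j+2}\le\gamma:=\delta^2a_{j+1}/2 .$$

If $p<k<q$, then $\nu_k>a_{j+1}$ and so $D_k\ge\gamma$. By (2.8), $|t-v|\le2\Gamma D_k$ on $J_k$. Lemma 2.2 bounds the number of such $k$ by $4\Gamma\log(4e^H/\delta^2)\le8\Gamma H$. The length $\mu:=q-p+1$ of the window is thus at most $9\Gamma H$, whence
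$$2\delta\mu\le90K\sqrt n\,H,\qquad\theta^\mu\le e^{2\delta^2\mu}\le e^{H/2}. \tag{3.4}$$

For $p\le k\le q$ let $w_k:=\theta^{-(k-p+1)}/\nu_k$, and put
$$T:=\sum_{k=p}^qw_k,\qquad(\bar x,\bar s):=\frac1T\sum_{k=p}^qw_k\,(x^{k+1},s^{k+1})\in\Lambda .$$
By (3.4), $T\ge w_q\ge e^{-H/2}/a_{j+1}=e^{H/2}/a_j$.

*b) Complementarity and curvature.* One step multiplies each variable by a number between $e^{-2\delta}$ and $e^\delta$. For $k$ and $l$ in the window, (2.3), (3.3) and (3.4) give
$$(x^{l+1})^Ts^{k+1}\le\nu_k\,\delta\sqrt n\,e^{2\delta\mu}\le a_je^{H+90K\sqrt nH}\le Re^{-H}.$$
Hence $\bar x^T\bar s\le Re^{-H}\le\varepsilon R/2$. Also $\bar x\le e^{\delta\mu}x^p$. So (2.4) at the index $p$ gives, for $h\in\mathcal N(A)$,
$$h^TQh\ge-a_je^{2\delta\mu}\|h\|_{\bar x}^2\ge-\varepsilon R\|h\|^2_{\bar x}.$$

*c) Signs.* For $|u|\le\delta\le\frac12$ we have $1/(1-u)\le\theta+u$. Therefore
$$\frac1{x_i^{k+1}}\le\frac\theta{x_i^k}+\frac{s_i^{k+1}}{\nu_k}. \tag{3.5}$$
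Multiply by $\theta^{-(k-p+1)}$ and sum over the window. The sum telescopes, and gives $T\bar s_i\ge-1/x_i^p$. We claim that
$$x_i^0/x_i^p\le8\chi R\,(p+1)\,e^{H/8}/a_j, \tag{3.6}$$
with $n$ in place of $\chi$ in case (ii). Recall that $a_j\le R$, and that $\nu_k>a_j$ for $k<p$.

In case (i), the minimum of $\|X_0g\|$ over $g\in\nabla f(x^{k+1})+\operatorname{range}A^T$ equals the maximum of $\nabla f(x^{k+1})^Th$ over $h\in\mathcal N(A)$ with $\|h\|_{x^0}\le1$. For such $h$ the points $x^0\pm h$ lie in $F$, so this maximum is at most $4R$ by (3.1). Since $AX_k^2s^{k+1}=0$, we get $|x_i^0s_i^{k+1}|\le4\chi R$. Thus
$$\frac{x_i^0}{x_i^{k+1}}-\frac{x_i^0}{x_i^k}=\frac{x_i^0s_i^{k+1}}{\nu_k(1-u_i^k)}\le\frac{8\chi R}{a_j}\qquad(k<p),$$
and (3.6) follows by summation.

In case (ii), let $\Phi_k:=\sum_ix_i^0/x_i^k$. By (3.1) and (3.2), $(x^0)^Ts^{k+1}\le\nu_k+4R$. Then (3.5) gives $\Phi_{k+1}\le\theta\Phi_k+5R/a_j$ for $k<p$, so that $\Phi_p\le\theta^p(n+5Rp/a_j)$. The hypothesis on $\delta$ gives $\theta^p\le e^{2\delta^2BH}\le e^{H/8}$, and (3.6) follows again.

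Using $p+1\le BH$ and $He^{-H/4}\le2$, we obtain for every $y\in F$
$$-\bar s^Ty\le8\chi\kappa R\,BH\,e^{-3H/8}\le16\chi\kappa BR\,e^{-H/8}=\varepsilon R/2 .$$
Together with b), this gives $\operatorname{gap}(\bar x)=\max_{y\in F}\bar s^T(\bar x-y)\le\varepsilon R$. □

*Remark 3.1:* For rational data of size $L$, an $\varepsilon$-KKT point $x$ can be rounded to an exact KKT point in the usual way. By linear programming duality there is $z=(x,s)\in\Lambda$ with $s\ge0$ and $x^Ts=\operatorname{gap}(x)$. Minimizing $\sum_{z_j>0}z_j'/z_j$ over the polyhedron $\Pi$ of Proposition 2.1 (ii) gives a basic point with $0\le(x',s')\le2nz$, so that $x'^Ts'\le4n^2\varepsilon R$. The size of a basic point and $\log R$ are bounded by polynomials in $L$. Hence $x'^Ts'=0$ once $\log(1/\varepsilon)$ exceeds a suitable polynomial in $L$. For fixed $\delta$, Theorem 3.1 (ii) thus leads to an exact KKT point after $N_0\,\mathrm{poly}(L)$ iterations.

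## 4. A FAMILY OF HARD PROBLEMS

We now show that the product of an exponential in $n$ and $\log(1/\varepsilon)$ does occur. The cost has a narrow valley along the graph of an iterated tent map. Winding valleys of this kind go back to Nesterov's Chebyshev–Rosenbrock function (see [9]). The telescoping identity (4.1) is related to the approximation of a square by tent maps in [17].

**THEOREM 4.1:** *Let $n=2q+1$ with $q\ge2$, and let $\delta\in(0,1)$. For every $\varepsilon>0$ small enough in terms of $n$ and $\delta$, there are a problem (P) and a point $x^0\in F^\circ$ with the following properties. The set $F$ is bounded, and $Q$ has rank two and one negative eigenvalue. Every run of Algorithm 1 from $x^0$ has an initial segment such that:*

(i) *its convex hull contains no $\varepsilon$-KKT point;*

(ii) *at least $\dfrac{2^q\log(1/\varepsilon)}{25\,|\log(1-\delta)|}$ of its points $x^k$ satisfy $D_k\ge\varepsilon R$.*

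We shall use [4, Theorem 2.1 (iii)], which states the following. If $F$ is bounded and each $(P_I)$ has at most one solution in $F$, then an infinite sequence computed by Algorithm 1 converges. If moreover the active constraints at the limit are linearly independent, then the limit is a KKT point.

*Proof:* Let $M:=\lceil\varepsilon^{-1/3}\rceil$. All estimates below are for $M$ large in terms of $q$ and $\delta$.

*a) The problem.* For $t=(t_0,\dots,t_q)$, let $x\in\mathbb R^n$ have the coordinates
$$\alpha_i:=1+2t_{i-1}-t_i,\quad\beta_i:=1-2t_{i-1}-t_i\quad(1\le i\le q),\qquad\zeta:=2+t_q .$$
This affine map is injective. We write its image as $\{Ax=b\}$ and identify $t$ with $x$. On $F$ we have $-2\le t_q\le1$ and $|t_{i-1}|\le(1-t_i)/2$, so all $|t_i|\le2$. Put
$$\psi:=\sum_{i=1}^q4^{-i}\alpha_i\beta_i=\sum_{i=1}^q4^{-i}(1-2t_i)+4^{-q}t_q^2-t_0^2, \tag{4.1}$$
$$f:=M\psi-t_0+\pi,$$
where $\pi$ is linear and $|\pi|\le M^{-2}$ on $F$. Since $t_0=(\alpha_1-\beta_1)/4$ and $t_q=\zeta-2$, the last expression in (4.1) gives a matrix $Q$ of the announced type. On $F$ we have $0\le\psi\le3$. Hence $R\le4M$ and $\varepsilon R\le8M^{-2}$.

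We choose $\pi$ so that each $(P_I)$ has at most one solution. This is automatic when $Q$ is nondegenerate on the direction space of $(P_I)$. Otherwise, take $h\neq0$ in the kernel of the restricted form. Then $\nabla f^Th$ is constant on the feasible set of $(P_I)$. This constant is nonzero for $\pi$ outside a hyperplane, and in that case $(P_I)$ has no solution.

*b) The valley.* Let $\varphi(\tau):=1-2|\tau|$. For $|\tau|\le1$, the point $y(\tau):=(\tau,\varphi(\tau),\dots,\varphi^q(\tau))$ is feasible and has $\psi=0$.

Call the multiples of $\ell:=2^{1-q}$ in $(-1,1)$ *corners*. They are the zeros of the functions $\varphi^{i-1}$, $1\le i\le q$. Between two consecutive corners $y$ is affine. There, one of $\alpha_i,\beta_i$ is zero, and the other equals $4|\varphi^{i-1}(\tau)|$ and has slope $\pm2^{i+1}$. Also $\zeta\ge1$ on the whole curve.

Let $x\in F$ have $t_0\in[-\frac34,\frac12]$, and let $y:=y(t_0+\frac1{2M})$. By (4.1),
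$$\begin{aligned}\operatorname{gap}(x)&\ge f(x)-f(y)+\tfrac12(y-x)^TQ(y-x)\\&\ge\frac1{2M}-\frac2{M^2}-\frac1{4M}>\varepsilon R.\end{aligned} \tag{4.2}$$

*c) The run follows the valley.* Start from $t^0:=(1-M^{-2})\,y(-\frac12)$. This point is strictly feasible and has $\psi\le2M^{-2}$. As the cost decreases, all iterates satisfy $M\psi-t_0\le\frac34$. Hence they satisfy $t_0\ge-\frac34$ and $\psi\le3/M$.

Join consecutive iterates by segments. A step at most doubles each variable, so $\psi\le12/M$ on this polygonal path. Now
$$0\le\varphi(t_{i-1})-t_i=\min\{\alpha_i,\beta_i\}\le2^i\sqrt\psi ,$$
and $\varphi$ is 2-Lipschitz. It follows that $|t_i-\varphi^{i-l}(t_l)|\le q2^i\sqrt\psi$ for $l<i$. With $r:=M^{-1/4}\le\ell/2$, every point of the path with $t_0\le1$ therefore satisfies
$$|t_i-\varphi^{i-l}(t_l)|\le r,\qquad|x_j-x_j(y(t_0))|\le r\quad(1\le j\le n). \tag{4.3}$$

Some iterate has $t_0>\frac12$. If the run stops, this follows from (4.2). Suppose instead that it is infinite and that $t_0\le\frac12$ throughout. By the quoted theorem it converges, and its limit satisfies (4.3). In particular $\zeta>0$ at the limit.

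The equalities $\alpha_i=\beta_i=0$ imply $t_{i-1}=0$. Since $\varphi^l(0)=\pm1$ for $l\ge1$, (4.3) shows that they hold for at most one $i$. Now the two functions $\alpha_i,\beta_i$, together with one of $\alpha_l,\beta_l$ for each $l\ne i$, determine $t$. So the active constraints are linearly independent, and the limit is a KKT point. This contradicts (4.2).

Take as initial segment the iterates that precede the first one with $t_0>\frac12$. Then (i) follows from (4.2).

*d) Counting.* Let $\sigma$ be one of the $2^{q-1}$ corners in $(-\frac12,\frac12]$. Consider the piece of the path that ends when $t_0$ first equals $\sigma-r$, and begins at the last earlier time when $t_0=\sigma-\ell/2$. The pieces of distinct corners are disjoint, and their iterates belong to the initial segment.

For $\tau\in[\sigma-\ell,\sigma]$, some variable of $y(\tau)$ equals $2^{i+1}(\sigma-\tau)$ with $i\ge1$. By (4.3), this variable is divided by at least $\ell/(4r)$ along the piece. One segment divides it by at most $1/(1-\delta)$. The piece thus contains at least
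$$\frac{\log(\ell/(4r))}{|\log(1-\delta)|}-1$$
iterates. Since $\log(1/r)\ge\frac1{12}\log(1/\varepsilon)$, the total over all corners is at least the number in (ii) when $\varepsilon$ is small.

It remains to bound the gain at such an iterate $x^k$. Let $\tau$ be its coordinate $t_0$, and let $x'$ be the vector of variables of $y(\tau+r/2)$. Each variable of $y(\cdot)$ is affine and nonnegative on $[\tau-r,\tau+r]$, so $x_j'\le\frac32x_j(y(\tau))$. Those that do not vanish identically there are at least $4r$ at $\tau$. By (4.3), we deduce that $0\le x'\le2x^k$.

Hence, for $\rho:=\delta/\sqrt n$, the point $x^k+\rho(x'-x^k)$ is feasible for (SP). In passing to it, one factor of each product $\alpha_i\beta_i$ is multiplied by $1-\rho$ and the other by at most $1+\rho$. So $\psi$ does not increase, while $t_0$ increases by $\rho r/2$. Therefore
$$D_k\ge\rho r/2-2M^{-2}\ge\varepsilon R.\qquad\square$$

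*Remark 4.1:* Since $R\ge f(x^0)-\min_Ff$, Theorem 2.1 (i) is optimal up to polynomial factors in $n$ and the base of the exponential, which lies between $\sqrt2$ and $2$. In the example, $A$ depends only on $n$ and $M^{-2}\le x_j^0\le4$. So $\log(\chi\kappa)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$, and the exponential factor in Theorem 3.2 is necessary as well. We do not know the exact base, nor whether Theorem 3.2 extends to radii independent of $n$.
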